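\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Keff}{\mathscr{K}_{\rm eff}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{diag}{diag}

\begin{document}
\title{\bf A short proof of the formulas and comparisons for structured
condition numbers of multiple right-hand side \{1;1\}-quasiseparable
linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\bf Abstract.} Let $AX=B$, where $A$ is a real nonsingular
\{1;1\}-quasiseparable matrix of order $n\ge2$, $X\ne0$, and $B$ depends
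linearly on parameters of its own. Meng, Diao and Yu expressed the
structured condition numbers of $X$ in the quasiseparable and the
tangent-Givens-vector representations, and compared them with each other
and with an effective condition number. We give a short self-contained
proof of these results. The expressions are read off from the row, column
and block sums of a single array, and the comparisons follow by telescoping
one identity between those sums. The usual conversion of perturbations from
one representation to the other is not needed. The constants also improve:
if $A$ has both representations and its parameters undergo relative
perturbations, then
$\K^{GV}\le\K^{QS}\le\frac n2\Keff\le n\,\K^{GV}$.

\medskip
{\bf Keywords:} structured condition number, multiple right-hand sides,
quasiseparable matrix, Givens-vector representation, effective condition
number.
\end{quote}

\section{Introduction}

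A condition number records the largest first-order effect that errors in
the data can have on the solution of a problem \cite{Rice,Higham}. If a
matrix is stored through parameters, those parameters are the data, and the
condition number may depend on which ones are used. We study this
dependence for
\begin{equation}\label{eq:sys}
AX=B,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
where $A$ is nonsingular and \{1;1\}-quasiseparable. Two standard
descriptions of $A$ by $O(n)$ parameters are the quasiseparable
representation of Eidelman and Gohberg \cite{EG} and the Givens-vector
representation of Vandebril, Van Barel and Mastronardi \cite{VVM}.

Dopico and Pom\'es developed the perturbation theory of these
representations for eigenvalues \cite{DP1} and for systems with one
right-hand side \cite{DP2}. Their approach has since been carried to
generalized eigenvalues \cite{DM} and to Moore--Penrose inverses and least
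squares problems \cite{AK}. Meng, Diao and Yu \cite{MDY} treated
\eqref{eq:sys} with a possibly sparse $B$. Their main result has two parts.
The first is an explicit expression for the condition number in each
representation \cite[Theorems 4.1 and 4.2]{MDY}. The second
\cite[Theorems 5.1--5.3]{MDY} compares the two numbers $\K^{QS}$ and
$\K^{GV}$ obtained for relative perturbations, and a cheaper effective
condition number $\Keff$:
\begin{equation}\label{eq:old}
\K^{GV}\le\K^{QS}\le(3n-2)\,\K^{GV},\qquad
\Keff\le\K^{QS}\le(n-1)\,\Keff .
\end{equation}
There the expressions are computed one family of parameters at a time, from
derivative formulas quoted from \cite{DP1}. The bound on $\K^{QS}$ by
$\K^{GV}$ rests on a further imported result, \cite[Lemma 6.2]{DP1}, which
realizes a perturbation of quasiseparable parameters as a perturbation of
Givens-vector parameters at most about $3(n-2)$ times as large. A separate
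splitting of block matrices gives the bound by $\Keff$.

In this paper, we prove both parts without quoting any of these results.
Each quasiseparable parameter acts on $X$ through a row sum $P_k$, a column
sum $Q_k$ or a block sum $T_k$ of one array, which gives the expressions.
Summing a rectangle of that array in two ways gives
\[
P_k+T_k=Q_{k-1}+T_{k-1}.
\]
This identity replaces both the conversion lemma and the block splitting.
Under the hypotheses of \eqref{eq:old}, for $n\ge2$, it yields the stronger
chain
\[
\K^{GV}\le\K^{QS}\le\tfrac n2\,\Keff\le n\,\K^{GV}.
\]
The definitions and the expressions belong to \cite{DP1,DP2,MDY}. The
linearization in Section \ref{sec:general} is the classical one, and the
derivatives used in Section \ref{sec:formulas} are those of \cite{DP1},
rederived here in a few lines. Our contribution is the telescoping argument
of Section \ref{sec:relations}, with the arrangement of the formulas that
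makes it available and the constants that it produces.

Section \ref{sec:prelim} recalls the two representations, and Section
\ref{sec:general} deals with an arbitrary parameterization. The expressions
are proved in Section \ref{sec:formulas} and the comparisons in Section
\ref{sec:relations}. Section \ref{sec:example} tests the constants on an
example, and Section \ref{sec:end} concludes.

\medskip
{\bf Notations.} Absolute values and inequalities of matrices are
entrywise, and $\|Y\|_{\max}=\max_{i,j}|Y_{ij}|$. Rows, columns and
submatrices are written in colon notation, and $e_k$ is the $k$-th unit
vector. We split $A=A_L+A_D+A_U$ into its strictly lower triangular,
diagonal and strictly upper triangular parts. Empty sums are $0$ and empty
products are $1$. Throughout, $n\ge2$, $A$ is nonsingular, and $X$ is not
the zero matrix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:QS}
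A \emph{quasiseparable representation} of $A$ is a list of real numbers
\[
\Omega_{QS}=\big(\{p_k\}_{2}^{n},\{a_k\}_{2}^{n-1},\{q_k\}_{1}^{n-1},
\{d_k\}_{1}^{n},\{g_k\}_{1}^{n-1},\{b_k\}_{2}^{n-1},\{h_k\}_{2}^{n}\big)
\]
such that $A_{kk}=d_k$ and, for $i>j$,
\begin{equation}\label{eq:QS}
A_{ij}=p_i\,a_{i-1}\cdots a_{j+1}\,q_j,\qquad
A_{ji}=h_i\,b_{i-1}\cdots b_{j+1}\,g_j .
\end{equation}
We call $A$ \emph{\{1;1\}-quasiseparable} if it has such a representation.
\end{definition}

\begin{definition}\label{def:GV}
Given real numbers
\[
\Omega_{GV}=\big(\{l_k\}_{2}^{n-1},\{v_k\}_{1}^{n-1},\{d_k\}_{1}^{n},
\{w_k\}_{1}^{n-1},\{u_k\}_{2}^{n-1}\big),
\]
put $c_n=r_n=1$, $s_n=t_n=0$ and
\[
(c_k,s_k)=\frac{(1,l_k)}{\sqrt{1+l_k^2}},\qquad
(r_k,t_k)=\frac{(1,u_k)}{\sqrt{1+u_k^2}}\qquad(2\le k\le n-1).
\]
We call $\Omega_{GV}$ a \emph{Givens-vector representation via tangents} of
$A$ if Definition \ref{def:QS} holds with $(p,a,q)=(c,s,v)$ and
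$(h,b,g)=(r,t,w)$.
\end{definition}

\section{Condition numbers for a general parameterized coefficient matrix}
\label{sec:general}

\begin{definition}\label{def:cond}
Let $A$ and $B$ be differentiable functions of
$\Omega=(\omega_1,\dots,\omega_N)$, and give each parameter $\omega$ a
weight $\eps(\omega)\ge0$. With $X(\Omega)=A(\Omega)^{-1}B(\Omega)$, the
condition number of \eqref{eq:sys} is
\[
\K=\lim_{\eta\to0^+}\sup\left\{
\frac{\|X(\Omega+\delta\Omega)-X(\Omega)\|_{\max}}{\eta\,\|X\|_{\max}}:
|\delta\omega|\le\eta\,\eps(\omega)\ \text{for every }\omega\right\}.
\]
\end{definition}

The following standard formula is \cite[Theorem 3.1]{MDY}.

\begin{theorem}\label{th:general}
In the setting of Definition \ref{def:cond},
\begin{equation}\label{eq:general}
\K=\frac1{\|X\|_{\max}}\Big\|\sum_\omega\eps(\omega)\,|J_\omega|\Big\|_{\max},
\qquad
J_\omega=A^{-1}\Big(\frac{\partial B}{\partial\omega}
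-\frac{\partial A}{\partial\omega}X\Big).
\end{equation}
\end{theorem}

\begin{proof}
Differentiating $AX=B$ gives $\partial X/\partial\omega=J_\omega$. Thus $X$
changes by $\sum_\omega J_\omega\,\delta\omega+o(\eta)$, uniformly over the
admissible perturbations. The $(i,j)$ entry of this sum has modulus at most
$\eta\sum_\omega\eps(\omega)|(J_\omega)_{ij}|$, with equality for
$\delta\omega=\eta\,\eps(\omega)\operatorname{sign}(J_\omega)_{ij}$.
Maximize over $(i,j)$ and let $\eta\to0$.
\end{proof}

From now on, as in \cite{MDY}, $B=\sum_k\beta_kS_k$. Here the $S_k$ are
fixed matrices, and the parameters $\beta_k$ have weights $f_k\ge0$ and are
separate from those of $A$. This covers sparse $B$, and also dense $B$,
with one $S_k$ for each entry.

\section{Condition numbers for \{1;1\}-quasiseparable coefficient matrices}
\label{sec:formulas}

Consider the array of $n\times m$ matrices
\[
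M_{ij}=A^{-1}(:,i)\,A_{ij}\,X(j,:)\qquad(1\le i,j\le n).
\]
For $1\le k\le n$, define the row, column and block sums of its lower
triangle,
\begin{equation}\label{eq:PQT}
P_k=\sum_{j<k}M_{kj},\qquad Q_k=\sum_{i>k}M_{ik},\qquad
T_k=\sum_{i>k>j}M_{ij}.
\end{equation}
A prime will denote the same quantity formed from the transposed array,
that is, with $M_{ji}$ in place of $M_{ij}$. In matrix form,
\begin{equation}\label{eq:matrix}
\begin{aligned}
P_k&=A^{-1}(:,k)\,(A_LX)(k,:),& P_k'&=(A^{-1}A_U)(:,k)\,X(k,:),\\
Q_k&=(A^{-1}A_L)(:,k)\,X(k,:),& Q_k'&=A^{-1}(:,k)\,(A_UX)(k,:),\\
T_k&=A^{-1}\begin{bmatrix}0&0\\A(k{+}1{:}n,1{:}k{-}1)&0\end{bmatrix}X,\quad&
T_k'&=A^{-1}\begin{bmatrix}0&A(1{:}k{-}1,k{+}1{:}n)\\0&0\end{bmatrix}X.
\end{aligned}
\end{equation}

For a parameter $\omega$ of $A$ other than the $d_k$, let
$\rho(\omega)=\eps(\omega)/|\omega|$. We keep the convention of \cite{MDY}
for such quotients: if $\omega=0$, then $\eps(\omega)$ must be $0$, and
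$\rho(\omega)=0$. Write $D_p=\diag(\rho(p_1),\dots,\rho(p_n))$, with $0$
where a parameter is undefined, and likewise $D_q,D_g,D_h,D_v,D_w$.
Finally, let
\[
C=\sum_kf_k\,|A^{-1}S_k|
+|A^{-1}|\diag\big(\eps(d_1),\dots,\eps(d_n)\big)\,|X| .
\]

\subsection{The general quasiseparable representation}

\begin{theorem}\label{th:QS}
Let $A$ be given by $\Omega_{QS}$, with any nonnegative weights obeying the
above convention. Then
\begin{align*}
\K=\frac1{\|X\|_{\max}}\Big\|\,C
&+|A^{-1}|D_p|A_LX|+|A^{-1}A_L|D_q|X|+\sum_{k=2}^{n-1}\rho(a_k)\,|T_k|\\
&+|A^{-1}A_U|D_h|X|+|A^{-1}|D_g|A_UX|+\sum_{k=2}^{n-1}\rho(b_k)\,|T_k'|
\,\Big\|_{\max}.
\end{align*}
\end{theorem}

\begin{proof}
In \eqref{eq:general}, $J_{\beta_k}=A^{-1}S_k$ and
$J_{d_k}=-A^{-1}(:,k)X(k,:)$. Every other parameter $\omega$ contributes
$\rho(\omega)|W(\omega)|$, where
$W(\omega)=A^{-1}\big(\omega\,\partial A/\partial\omega\big)X$. Each entry
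of $A$ is a product of distinct parameters, so $W(\omega)$ is the sum of
the $M_{ij}$ for which $A_{ij}$ contains $\omega$. By \eqref{eq:QS},
\begin{equation}\label{eq:W}
W(p_k)=P_k,\qquad W(q_k)=Q_k,\qquad W(a_k)=T_k,
\end{equation}
and $h_k,g_k,b_k$ give $P_k',Q_k',T_k'$. The outer products among these
terms, listed in \eqref{eq:matrix}, and the $J_{d_k}$ are collected by the
rule
\begin{equation}\label{eq:outer}
\sum_k\rho_k\,|Y(:,k)\,Z(k,:)|=|Y|\diag(\rho_1,\dots,\rho_n)\,|Z| .
\end{equation}
This gives the stated expression.
\end{proof}

\begin{remark}
This is \cite[Theorem 4.1]{MDY}. The statement there has $|A^{-1}A_U|$ as
the first factor of the $D_g$ term. That is a misprint: the proof given
there, and its Corollary 4.1, have $|A^{-1}|$ as above.
\end{remark}

\subsection{The Givens-vector representation via tangents}

For $2\le k\le n$, put
\begin{equation}\label{eq:Lambda}
\Lambda_k=c_k^2\,T_k-s_k^2\,P_k,\qquad
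\Lambda_k'=r_k^2\,T_k'-t_k^2\,P_k' .
\end{equation}
Note that $\Lambda_n=\Lambda_n'=0$. Inserting \eqref{eq:matrix} in
\eqref{eq:Lambda} turns the next result into \cite[Theorem 4.2]{MDY}.

\begin{theorem}\label{th:GV}
Let $A$ be given by $\Omega_{GV}$, with any nonnegative weights obeying the
above convention. Then
\[
\K=\frac1{\|X\|_{\max}}\Big\|\,C+|A^{-1}A_L|D_v|X|+|A^{-1}|D_w|A_UX|
+\sum_{k=2}^{n-1}\big(\rho(l_k)|\Lambda_k|+\rho(u_k)|\Lambda_k'|\big)
\Big\|_{\max}.
\]
\end{theorem}

\begin{proof}
The parameters $v_k,w_k$ are the $q_k,g_k$ of the previous proof. The
tangent $l_k$ enters through $p_k=c_k$ and $a_k=s_k$, and
\[
l_k\frac{dc_k}{dl_k}=-s_k^2\,c_k,\qquad l_k\frac{ds_k}{dl_k}=c_k^2\,s_k .
\]
The chain rule and \eqref{eq:W} give $W(l_k)=\Lambda_k$. In the same way,
$W(u_k)=\Lambda_k'$.
\end{proof}

\section{Relationships between the condition numbers}\label{sec:relations}

We now take $\eps(\omega)=|\omega|$ for every parameter of $A$, and denote
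the numbers in Theorems \ref{th:QS} and \ref{th:GV} by $\K^{QS}$ and
$\K^{GV}$. The weights $f_k\ge0$ are arbitrary but fixed; the choice in
\cite{MDY} is $f_k=|\beta_k|$. Thus
$C=\sum_kf_k|A^{-1}S_k|+|A^{-1}||A_D||X|$.

\begin{definition}[\cite{DP2,MDY}]
The \emph{effective condition number} is
\[
\Keff=\frac{\big\|\,C+|A^{-1}||A_LX|+|A^{-1}A_L||X|
+|A^{-1}||A_UX|+|A^{-1}A_U||X|\,\big\|_{\max}}{\|X\|_{\max}} .
\]
\end{definition}

Set
\[
E=\sum_{k=2}^{n}\big(|Q_{k-1}|+|P_k|\big),\qquad
H=E+\sum_{k=2}^{n-1}|T_k|,\qquad
G=\sum_{k=2}^{n}\big(|Q_{k-1}|+|\Lambda_k|\big),
\]
and define $E',H',G'$ from the primed terms. Here $\rho(\omega)=1$ unless
$\omega=0$, in which case $W(\omega)=0$. Since $P_1,Q_n,P_1',Q_n'$ are
empty sums, \eqref{eq:matrix} and \eqref{eq:outer} show that
\begin{equation}\label{eq:three}
\Keff=\frac{\|C+E+E'\|_{\max}}{\|X\|_{\max}},\quad
\K^{QS}=\frac{\|C+H+H'\|_{\max}}{\|X\|_{\max}},\quad
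\K^{GV}=\frac{\|C+G+G'\|_{\max}}{\|X\|_{\max}} .
\end{equation}
The $M_{ij}$ depend only on $A$ and $X$, so $\K^{QS}$ is the same for all
quasiseparable representations of $A$.

\begin{theorem}\label{th:main}
Let $A$ be a nonsingular \{1;1\}-quasiseparable matrix of order $n\ge2$,
with the weights just specified. Then
\[
\Keff\le\K^{QS}\le\tfrac n2\,\Keff .
\]
If $A$ also has a Givens-vector representation via tangents, then
\[
\K^{GV}\le\K^{QS}\le\tfrac n2\,\Keff\le n\,\K^{GV}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:three}, and since $C\ge0$ and $n/2\ge1$, it is enough to prove
\[
E\le H,\qquad G\le H,\qquad H\le\tfrac n2E,\qquad E\le2G .
\]
The argument applies to any array $(M_{ij})$ and any cosine-sine pairs, so
it also gives the primed inequalities. The first inequality is clear. The
second holds because $|\Lambda_k|\le|T_k|+|P_k|$.

For the other two, sum $M_{ij}$ over the rectangle $i\ge k>j$. Separating
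either its first row or its last column gives
\begin{equation}\label{eq:balance}
P_k+T_k=Q_{k-1}+T_{k-1}\qquad(2\le k\le n).
\end{equation}
Moreover $T_1=T_n=0$.

\emph{Proof of $H\le\frac n2E$.} Summing \eqref{eq:balance} from either end
gives
\[
T_k=\sum_{i=2}^{k}(Q_{i-1}-P_i)=-\sum_{i=k+1}^{n}(Q_{i-1}-P_i).
\]
Hence $2|T_k|\le E$, and $H\le E+\frac{n-2}2E=\frac n2E$.

\emph{Proof of $E\le2G$.} By \eqref{eq:Lambda} and $c_k^2+s_k^2=1$,
\[
P_k=c_k^2\,(P_k+T_k)-\Lambda_k,\qquad T_k=s_k^2\,(P_k+T_k)+\Lambda_k .
\]
Add the absolute values and use \eqref{eq:balance}:
\[
|P_k|+|T_k|\le|P_k+T_k|+2|\Lambda_k|
\le|Q_{k-1}|+|T_{k-1}|+2|\Lambda_k| .
\]
On summing over $2\le k\le n$, the terms $|T_k|$ cancel, leaving
$\sum|P_k|\le\sum|Q_{k-1}|+2\sum|\Lambda_k|$. Adding $\sum|Q_{k-1}|$ to
both sides gives $E\le2G$.
\end{proof}

\begin{remark}
As $n\le3n-2$ and $n/2\le n-1$, Theorem \ref{th:main} contains
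\eqref{eq:old}. For $n\ge3$ it also gives the factor $3(n-2)$ that appears
in the proof of \cite[Theorem 5.1]{MDY}, because then $n\le3(n-2)$.
Finally, it shows that both $\K^{GV}$ and $\K^{QS}$ lie between
$\frac12\Keff$ and $\frac n2\Keff$. This strengthens
\cite[Theorem 5.3]{MDY}, where the factors are $1/(3(n-2))$ and $n-1$.
\end{remark}

The comparison with unstructured perturbations
\cite[Proposition 5.1]{MDY} comes with no further work.

\begin{corollary}
Let $A$ be as in the first part of Theorem \ref{th:main}. Let $\K^{\rm un}$
be the condition number when the parameters of $A$ are its entries, with
weights $|A_{ij}|$, and the weights $f_k$ are unchanged. Then
$\K^{QS}\le n\,\K^{\rm un}$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:general},
$\K^{\rm un}=\|C+\sum_{i\ne j}|M_{ij}|\|_{\max}/\|X\|_{\max}$. Each
$M_{ij}$ with $i\ne j$ lies in one row sum and one column sum, so
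$E+E'\le2\sum_{i\ne j}|M_{ij}|$. Hence
$\K^{QS}\le\frac n2\Keff\le n\,\K^{\rm un}$.
\end{proof}

\section{An example}\label{sec:example}

Let $n\ge3$ and $m=1$. Define $A$ by $l_k=l$, $u_k=0$, $d_k=0$, $w_k=1$,
$v_1=1$, and $v_k=0$ for $k\ge2$. Take $X=(1,\dots,1)^\top$, $B=AX$,
$S_k=e_k$ and $f_k=\theta|B_k|$ with $\theta\in\{0,1\}$.

As $l\to+\infty$, we have $(c_k,s_k)\to(0,1)$ for $2\le k\le n-1$, and $A$
tends to the cyclic permutation matrix with $A_{n1}=A_{k-1,k}=1$. So $A$ is
nonsingular for large $l$, and we may pass to the limit in
\eqref{eq:three}. In the limit, the only nonzero members of the array are
$M_{n1}=e_1$ and $M_{k-1,k}=e_k$ for $2\le k\le n$, and every $\Lambda_k$
and $\Lambda_k'$ vanishes. With $z=e_2+\dots+e_n$, this gives
\[
C=\theta(e_1+z),\qquad (G,E,H)=(e_1,\,2e_1,\,ne_1),\qquad
(G',E',H')=(z,\,2z,\,2z).
\]
Therefore
\[
\K^{GV}\to1+\theta,\qquad \Keff\to2+\theta,\qquad \K^{QS}\to n+\theta .
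\]
For $\theta=0$, that is, for unperturbed $B$, none of the factors in
$\K^{QS}\le\frac n2\Keff$, $\Keff\le2\K^{GV}$ and $\K^{QS}\le n\K^{GV}$ can
be lowered. For $\theta=1$, the weights of \cite{MDY}, the first and third
factors must still grow linearly with $n$.

\section{Concluding remarks}\label{sec:end}

The structured condition numbers of \eqref{eq:sys} are determined by the
sums \eqref{eq:PQT}, and the two nontrivial comparisons between them both
come from the identity \eqref{eq:balance}. One consequence is the bound
$\Keff\le2\K^{GV}$, whose constant is independent of $n$. The constants of
Theorem \ref{th:main} are optimal when all weights $f_k\ge0$ are allowed.
We have not determined the best constants for the particular choice
$f_k=|\beta_k|$, nor considered quasiseparable ranks greater than one.

\end{document}
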